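\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Cfrak}{\mathfrak{C}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\pis}{\pi^\star_\beta}
\newcommand{\pih}{\widehat{\pi}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\tail}{\mathsf{tail}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\lo}{\mathrm{l}}
\newcommand{\ra}{\mathsf{a}}
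\newcommand{\rb}{\mathsf{b}}
\newcommand{\rc}{\mathsf{c}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\alg}{\textsf{SPARC}}
\newcommand{\apx}{\varepsilon_{\mathrm{apx}}}

\allowdisplaybreaks

\title{Self-Play Against a Rotating Critic:\\
{\Large Offline Alignment under Arbitrary Preferences with Single-Policy Coverage}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Offline alignment of language models is known to be possible when the data cover a single good policy, provided that preferences come from a reward function. For general preferences the goal is a Nash equilibrium of the preference game. Existing guarantees for that goal also need coverage of opponents, and coverage of an arbitrary equilibrium is provably insufficient. We show that coverage of one policy does suffice if that policy is the KL-regularized equilibrium. Under the Bradley--Terry model, this condition follows from the usual single-policy density-ratio bound. Our algorithm, \alg, makes no assumption on the preferences and fits no reward or preference model. Given $n$ comparisons and a policy class $\Pi$ that contains the regularized equilibrium, it returns a policy that no opponent, covered or not, beats by more than $\widetilde O((C^2\log|\Pi|/n)^{1/4})$, where $C$ is the coverage coefficient. Each round of self-play is one supervised fit on the logged data. Convergence is geometric although $\Pi$ need not be convex or closed under policy updates. We prove that the rate is minimax optimal up to a logarithmic factor, and that no other rule for selecting an equilibrium from the covered responses improves the exponent $1/4$. We also determine the minimax rate of the regularized duality gap up to a logarithmic factor, and extend the statistical guarantee to data from an unknown policy.
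\end{abstract}

\section{Introduction}

A language model is usually aligned on a fixed set of pairwise comparisons, which contains a tiny fraction of the responses the model could produce. The theory of offline alignment asks for methods that succeed in spite of this. Its benchmark is \emph{single-policy concentrability}: the data should have to cover the policy we want to learn and nothing else. \citet{ji2024selfplay} asked for a method that meets this benchmark and can be run on a language model. Their answer, {\sf SPAC}, is a self-play procedure in which every round resembles a run of {\sf DPO} \citep{rafailov2023direct}.

That guarantee rests on two further assumptions. First, preferences must follow the Bradley--Terry (BT) model of a latent reward. This fails for pooled annotators, whose majority preferences can be cyclic even when each annotator is consistent. Second, the latent reward must be expressible as a log-ratio against every iterate. In other words, the policy class must contain an exponential tilt of each policy that the algorithm visits. Closure conditions of this kind are common in analyses of self-play for language models, and they ask far more than that the class contain the target.

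Without a reward, the standard target is a policy that no other policy beats in a head-to-head comparison, that is, a Nash equilibrium of the preference game \citep{dudik2015contextual,munos2024nash}. Here single-policy concentrability has been regarded as out of reach. \citet{cui2022when} showed that covering an equilibrium is not enough in offline zero-sum games. \citet[Theorem~7.1]{huang2025correcting} proved the same for preference games: even if some equilibrium has a bounded density ratio, every learner can be left with a constant duality gap at every sample size. Positive results therefore assume that the data also cover opponents. For a language model, an opponent may use any string, including those that the data essentially never contain.

We show that the impossibility depends on \emph{which} policy is covered. Let $\pis$ be the equilibrium of the KL-regularized game at temperature $\beta$, which is the target of Nash learning from human feedback. If the data cover $\pis$, then one can learn a policy that is nearly unbeatable by all opponents in the original, unregularized game. Under the BT model, covering $\pis$ at all temperatures is the same as covering an optimal policy, so this condition extends the usual one. The learner never has to evaluate an uncovered opponent. In the regularized game, $\pis$ beats every other policy by a margin proportional to the KL divergence between them. Comparisons among covered policies therefore locate $\pis$, and a policy close to $\pis$ inherits its resistance to all opponents.

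Write $C$ for the density ratio of $\pis$ with respect to the data policy, and $\xi\asymp C\sqrt{\log|\Pi|/n}$. Our results are as follows.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Single-policy coverage suffices for arbitrary preferences.} If $\pis\in\Pi$, we obtain duality gap $O(\beta\log C+\xi/\beta)$, which is $\widetilde O(\sqrt\xi)$ at the best temperature. The regularized gap is $O(\min\{\xi/\beta,\,\xi^2/\beta^3\})$ (Theorem~\ref{thm:main}). With neither realizability nor coverage of $\pis$, the output still competes with every covered policy in $\Pi$ (Theorem~\ref{thm:agnostic}).

\item \textbf{Self-play converges without closure.} Our algorithm attains these bounds with $O((C/\beta)^2\log n)$ supervised fits over an arbitrary finite class $\Pi$. Its critic consists of two numbers per comparison.

\item \textbf{The rates are optimal.} Both rates are minimax optimal up to logarithmic factors, jointly in $n$, $C$, $\log|\Pi|$ and, for the regularized gap, $\beta$. The $n^{-1/4}$ lower bound persists under any other rule for selecting an equilibrium from the covered responses (Theorem~\ref{thm:lower}).

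\item \textbf{The data policy may be unknown.} Given a realizable class of preference models, the same rates hold for data from any unknown policy, under a function-class coverage coefficient that need not be known (Theorem~\ref{thm:unknown}).
\end{enumerate}

\subsection*{Related Work}

\paragraph{Offline alignment with rewards.}
\citet{zhu2023principled} and \citet{zhan2024provable} proved single-policy guarantees under the BT model using confidence sets. Methods closer to {\sf DPO} were given by \citet{ji2024selfplay}, \citet{liu2024provably} and \citet{huang2025correcting}. For KL-regularized reward maximization, \citet{zhao2025sharp} obtained $1/n$ rates under single-policy concentrability. All of these single-policy guarantees rely on a scalar reward.

\paragraph{Self-play.}
The equilibrium of a preference game is the maximal lottery of social choice \citep{fishburn1984probabilistic}. \citet{golz2025distortion} give a welfare argument for it when annotators disagree. Many self-play methods aim at this equilibrium or its regularized version \citep{munos2024nash,swamy2024minimaximalist,rosset2024direct,wu2024selfplay}. Their analyses work over all policies, assume a no-regret learner, or assume that the class represents the updates. The closest algorithmic precedent is \citet{dudik2015contextual}. They form an importance-weighted game from uniformly explored data and solve it over an arbitrary class with an optimization oracle, at a polynomial rate and against opponents in that class. Theorem~\ref{thm:agnostic}(a) is a partial-coverage analogue of their result.

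\paragraph{Offline games and general preferences.}
The standard assumption is \emph{unilateral} concentrability, which requires coverage of the equilibrium paired with every deviation \citep{cui2022when,zhong2022pessimistic}. \citet{ye2024online} use a condition of this type for preferences. \citet{huang2025correcting} weaken it to a local condition that is still stronger than single-policy concentrability. For regularized games, $1/n$ rates were obtained by \citet{wu2025greedy}, with a factor exponential in $1/\beta$, and by \citet{zhang2026beyond}, under unilateral concentrability. The stability of regularized equilibria that follows from skew-symmetry is used in the latter work, and we claim no novelty for it. We use it to remove the coverage of opponents at a cost polynomial in $1/\beta$, and we show that this cost is necessary.

\paragraph{Notation.}
We write $\Delta(\cY)$ for the distributions on $\cY$, and $(a)_+=\max\{a,0\}$. The relation $a\lesssim b$ means that $a\le cb$ for an absolute constant $c$. Logarithms are natural and $0\log0=0$. For policies, $\KL(\pi\|\pi')$ is averaged over prompts, and $\|\pi/\pi'\|_\infty$ is a maximum over prompts and responses.

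\section{Preliminaries}

\paragraph{Preference games.}
The prompt set $\cX$ and the response set $\cY$ are finite. No bound depends on their sizes. Prompts are drawn from $\rho$, and a policy is a map $\pi:\cX\to\Delta(\cY)$. Preferences are described by
\[
G(x,y,y'):=2P(y\succ y'\mid x)-1\in[-1,1],\qquad G(x,y,y')=-G(x,y',y).
\]
Nothing else is assumed about $G$. We write $G(x,y,\pi)=\EE_{y'\sim\pi(\cdot|x)}G(x,y,y')$ and $G(\pi',\pi)=\EE_{x\sim\rho,\,y\sim\pi'(\cdot|x)}G(x,y,\pi)$. Fix a reference policy $\piref$ with full support. For $\beta\ge0$, the duality gap of $\pi$ is
\begin{equation}\label{eq:gap}
\Gap_\beta(\pi):=\max_{\pi'}\big\{G(\pi',\pi)-\beta\KL(\pi'\|\piref)+\beta\KL(\pi\|\piref)\big\},
\end{equation}
where the maximum is over \emph{all} policies. Our main metric is $\Gap:=\Gap_0$. Thus no opponent wins against $\pi$ with probability above $\frac12+\frac12\Gap(\pi)$.

Under the BT model \citep{bradley1952rank}, $G(x,y,y')=\tanh\big((r^\star(x,y)-r^\star(x,y'))/2\big)$ for a reward $r^\star$. In that case $\Gap$ equals the reward suboptimality up to a factor that depends only on the range of $r^\star$.

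For $\beta>0$ there is a unique policy $\pis$ with $\Gap_\beta(\pis)=0$ \citep{munos2024nash}. It is the quantal response equilibrium \citep{mckelvey1995quantal} characterized by
\begin{equation}\label{eq:fixed-point}
\pis(y\mid x)\ \propto\ \piref(y\mid x)\exp\big(G(x,y,\pis)/\beta\big).
\end{equation}

\paragraph{Offline preference optimization.}
The dataset $\cD=\{(x_i,y_i^\w,y_i^\lo)\}_{i=1}^n$ consists of independent samples. Each is obtained by drawing $x\sim\rho$, drawing two responses independently from $\piref(\cdot|x)$, and ordering them into a winner and a loser according to $P$. The learner has a finite policy class $\Pi$. It can sample from, and evaluate the probabilities of, $\piref$ and the members of $\Pi$. It cannot request further labels.

\section{Self-Play Against a Rotating Critic (\alg)}\label{sec:alg}

With no model of $G$, we estimate the outcome of a match between two policies by importance weighting. Large weights are unreliable, so we truncate them \citep{ionides2008truncated} at a level $C\ge1$. Define
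\begin{equation}\label{eq:weights}
w_\pi(x,y):=\min\Big\{\frac{\pi(y|x)}{\piref(y|x)},\,C\Big\},\qquad \phi(w):=\beta w\log w-3w .
\end{equation}
The first term of $\phi$ is the KL regularizer. The second is a form of pessimism. The mean of $w_\pi$ under $\piref$ is one minus the truncated mass, so this term charges a policy for the probability it places beyond the reach of the data. Abbreviate $w_{\pi,i}^\w=w_\pi(x_i,y_i^\w)$ and $w_{\pi,i}^\lo=w_\pi(x_i,y_i^\lo)$.

An opponent enters the estimated payoff only through its weights on the logged responses. We therefore take the critic to be a free table $z=(z_i^\w,z_i^\lo)_{i=1}^n\in\RR^{2n}$ of such weights, which need not come from any policy. The loss of $\pi$ against $z$ is
\begin{equation}\label{eq:loss}
\mathcal L_\cD(\pi,z):=\frac1{2n}\sum_{i=1}^n\Big[\phi(w_{\pi,i}^\w)-z_i^\lo\, w_{\pi,i}^\w+\phi(w_{\pi,i}^\lo)+z_i^\w\, w_{\pi,i}^\lo\Big].
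\end{equation}
A winner is rewarded in proportion to the critic's weight on the response it beat. A loser is penalized in proportion to the critic's weight on the response that beat it.

Ordinary self-play would move $z$ toward the weights of the current policy. Algorithm~\ref{alg:main} does so only to second order in the step size. Its first-order step turns the discrepancy between policy and critic by a right angle within each comparison, sending $(\Delta^\w,\Delta^\lo)$ to $(\Delta^\lo,-\Delta^\w)$. We will see that this direction makes progress toward \emph{every} policy in $\Pi$ that beats the current one, whatever the shape of $\Pi$.

\begin{algorithm}[t]
\caption{Self-Play Against a Rotating Critic (\alg)}\label{alg:main}
\textbf{Input:} data $\cD$, class $\Pi$, temperature $\beta$, truncation level $C$, step size $\eta$, number of rounds $T$.
\begin{algorithmic}[1]
\State $z\leftarrow 0\in\RR^{2n}$;
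\For{$t=1,\dots,T$}
  \State $\pi_t\leftarrow\arg\min_{\pi\in\Pi}\mathcal L_\cD(\pi,z)$;\label{line:policy}
  \For{$i=1,\dots,n$}
     \State $\Delta^\w\leftarrow w_{\pi_t,i}^\w-z_i^\w$ and $\Delta^\lo\leftarrow w_{\pi_t,i}^\lo-z_i^\lo$;
     \State $z_i^\w\leftarrow z_i^\w+\eta\Delta^\lo+2\eta^2\Delta^\w$ and $z_i^\lo\leftarrow z_i^\lo-\eta\Delta^\w+2\eta^2\Delta^\lo$;
  \EndFor
\EndFor
\State \Return $\pih:=\sum_{t=1}^Tp_t\,\pi_t^+$, where $p_t\propto(1-2\eta^2)^{T-t}$ and $\sum_tp_t=1$.
\end{algorithmic}
\end{algorithm}

The policy $\pi_t^+$ in the last line is $\pi_t$ with one rejection step. It draws $y\sim\pi_t(\cdot|x)$ and keeps it with probability $\min\{1,C\piref(y|x)/\pi_t(y|x)\}$. Otherwise it returns a fresh draw from $\piref(\cdot|x)$.

Line~\ref{line:policy} minimizes over $\Pi$ a sum of explicit functions of likelihood ratios on $\cD$. This is the kind of computational primitive assumed in the analyses of {\sf DPO} and {\sf SPAC}. Training needs no generation, no second network and no partition function.

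\section{Theoretical Guarantees of \alg}

We make two assumptions. Both concern the single policy $\pis$, at the one temperature used by the algorithm.

\begin{assumption}[Realizability]\label{assum:real}
$\pis\in\Pi$.
\end{assumption}

\begin{assumption}[Coverage]\label{assum:cov}
$C_\beta:=\|\pis/\piref\|_\infty\le C$.
\end{assumption}

Assumption~\ref{assum:real} does not amount to a model of the preferences. It constrains only the averages $G(x,y,\pis)$ and leaves the rest of $G$ free. Assumption~\ref{assum:cov} allows responses of arbitrarily small reference probability, so unilateral concentrability can be arbitrarily large. Under the BT model it reduces to the familiar condition.

\begin{proposition}\label{prop:bt}
If $G$ follows the BT model, then $\sup_{\beta>0}C_\beta$ equals the smallest value of $\|\pi/\piref\|_\infty$ over policies $\pi$ that maximize the reward at every prompt.
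\end{proposition}

Throughout this section, $\beta\in(0,1]$, $\delta\in(0,1)$, and \alg{} is run with
\begin{equation}\label{eq:params}
\eta=\frac{\beta}{64C},\qquad T\ge\frac{\log(2n)}{2\eta^2}.\qquad\text{We write}\quad \xi:=C\sqrt{\frac{\log(4|\Pi|^2/\delta)}{n}}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $G$ be arbitrary, let Assumptions~\ref{assum:real} and~\ref{assum:cov} hold, and suppose $\xi\le1$. With probability at least $1-\delta$, the output of \alg{} satisfies
\[
\Gap(\pih)\lesssim\beta\log C+\frac{\xi}{\beta},\qquad
\Gap_\beta(\pih)\lesssim\min\Big\{\frac{\xi}{\beta},\ \frac{\xi^2}{\beta^3}\Big\}.
\]
In particular, if $\beta\asymp\sqrt{\xi/\log(eC)}$, then
\[
\Gap(\pih)\lesssim\sqrt{\log(eC)}\,\Big(\frac{C^2\log(2|\Pi|/\delta)}{n}\Big)^{1/4}.
\]
\end{theorem}

Theorem~\ref{thm:main} is a consequence of the next result, which needs neither assumption. Let $\tail_C(\pi):=\EE_{x\sim\rho}\sum_y(\pi(y|x)-C\piref(y|x))_+$ be the mass removed by truncation, and set
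\[
\apx:=\min_{\pi\in\Pi}\big\{\KL(\pi\|\pis)+\tail_C(\pi)\big\}.
\]

\begin{theorem}\label{thm:agnostic}
For every $G$ and every finite $\Pi$, the following hold with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*)]
\item Every $\pi\in\Pi$ with $\|\pi/\piref\|_\infty\le C$ satisfies $G(\pi,\pih)\lesssim\beta\log(eC)+\xi^2/\beta$.
\item $\KL(\pih\|\pis)\le\sum_{t=1}^Tp_t\,\KL(\pi_t^+\|\pis)\lesssim(\xi^2+\apx)/\beta^2$.
\end{enumerate}
\end{theorem}

With $\beta\asymp\xi$, part (a) gives the rate $n^{-1/2}$ against covered opponents. Under the BT model a reward-maximizing policy is a best response to everything, so the same rate holds for $\Gap$ when such a policy is covered and lies in $\Pi$. Part (b) shows that one may deploy a single iterate drawn from $p$: the bounds of Theorem~\ref{thm:main} then hold in expectation over the draw. It also allows average-case coverage, since $\tail_C(\pi)\le\EE_{\rho\times\piref}[(\pi/\piref)^2]/(4C)$.

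\paragraph{Proof sketch.}
Let $A(\pi,\pi')$ be the payoff of $\pi$ against $\pi'$ in the truncated, regularized game. Let $\widehat A$ be its empirical version and $h$ the Hellinger distance. There are three steps.

First, the fixed-point equation \eqref{eq:fixed-point} gives $A(\pis,\pi)\ge\beta\KL(\pi^+\|\pis)$ for every $\pi$. The linear term in $\phi$ is what makes this survive truncation. So it is enough to find a policy that $\pis$ does not beat by much.

Second, the two logged responses are independent, so any two truncated policies are covered as a pair. The estimator is also skew-symmetric sample by sample, so its noise vanishes as the two policies approach each other:
\[
|\widehat A(\pi,\pi')-A(\pi,\pi')|\lesssim\xi\,h(w_\pi,w_{\pi'})+\xi^2.
\]

Third, let $u_\pi\in\RR^{2n}$ list the weights of $\pi$ on the data, and let $z_t$ be the critic in round $t$. The rotation yields, for every $\pi\in\Pi$,
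\[
2\eta\Big(\widehat A(\pi,\pi_t)-\eta\|u_{\pi_t}-u_\pi\|^2\Big)\le(1-2\eta^2)\|z_t-u_\pi\|^2-\|z_{t+1}-u_\pi\|^2 .
\]
This inequality uses only that $\pi_t$ has no larger loss than $\pi$, which is why $\Pi$ needs no structure. The right side telescopes at a geometric rate. For $\pi=\pis$, the margin from the first step absorbs both the quadratic slack and the noise. Appendix~\ref{app:main} gives the details.

\paragraph{Pessimism with an unknown data policy.}
Logged responses often come from other models. Suppose that they are drawn independently from an unknown policy $\mu$, so that importance weights are unavailable. Suppose also that we have a finite class $\cG\ni G$ of skew-symmetric functions with values in $[-1,1]$. For $g\in\cG$, let $\pi_g$ be its regularized equilibrium, still defined relative to $\piref$. Write $\|f\|^2_{\nu\times\nu'}=\EE_{x\sim\rho,\,y\sim\nu,\,y'\sim\nu'}f(x,y,y')^2$.

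In the spirit of \citet{xie2021bellman} and \citet{ji2024selfplay}, we measure coverage through the class. Let $\Cfrak\ge1$ satisfy
\begin{equation}\label{eq:class-coverage}
\|g-G\|^2_{\nu\times\pis}\le\Cfrak\,\|g-G\|^2_{\nu\times\mu}\qquad\text{for all }g\in\cG\text{ and }\nu\in\{\mu\}\cup\{\pi_{g'}:g'\in\cG\}.
\end{equation}
The policy $\nu$ appears on both sides and need not be covered. One can always take $\Cfrak=\|\pis/\mu\|_\infty$.

Let $L=\log(4|\cG|^2/\delta)$. Let $\cV$ consist of those $g\in\cG$ whose loss $\frac1n\sum_i(1-g(x_i,y_i^\w,y_i^\lo))^2$ is within $22L/n$ of the minimum. The learner proposes a model. An adversarial critic then looks for a plausible model that disagrees with it on matches between the learner's own generations and the logged responses:
\begin{align}
\widehat g&\in\arg\min_{g\in\cV}\max_{g'\in\cV}\widehat Q(g,g'),\label{eq:minimax}\\
\widehat Q(g,g')&:=\frac1{2n}\sum_{i=1}^n\EE_{y\sim\pi_g(\cdot|x_i)}\big[(g-g')^2(x_i,y,y_i^\w)+(g-g')^2(x_i,y,y_i^\lo)\big].\notag
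\end{align}

\begin{theorem}\label{thm:unknown}
Let $\bar\xi=\Cfrak\sqrt{L/n}\le1$. With probability at least $1-\delta$, the policy $\pih=\pi_{\widehat g}$ satisfies $\KL(\pih\|\pis)\lesssim\bar\xi^2/\beta^2$, and hence
\[
\Gap(\pih)\lesssim\beta\log C_\beta+\frac{\bar\xi}{\beta},\qquad
\Gap_\beta(\pih)\lesssim\min\Big\{\frac{\bar\xi}{\beta},\ \frac{\bar\xi^2}{\beta^3}\Big\}.
\]
\end{theorem}

The rule uses neither $\mu$ nor $\Cfrak$, and the density ratio to the reference model enters only through its logarithm. This result is statistical. We do not claim that \eqref{eq:minimax} can be solved efficiently.

\paragraph{Connections to other methods.}
Keeping a free auxiliary variable, and touching the feasible set only through an optimization oracle, is the approach of \citet{juditsky2016solving} to monotone variational inequalities. Multiplying a residual by the game matrix plus a multiple of the identity is familiar from projection--contraction methods on convex sets \citep{solodov1996modified,he1997class}. Our critic combines these ideas. The new point is that the combination converges geometrically over an arbitrary set, up to a quadratic slack that the margin of a single policy pays for. As in {\sf SPAC}, each round trains only the policy. The iterates of \alg, however, are best responses within $\Pi$, so $\Pi$ does not have to represent any mirror descent update.

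\section{Lower Bounds}

We now show that the rates above cannot be improved. One might suspect that the exponent $1/4$ is an artifact of KL regularization, so we also consider other ways to choose the policy that must be covered.

Take three covered responses $\ra,\rb,\rc$. For $t\in[-1,1]$, let $V_t$ be the game in which $\ra$ has payoff $t$ against $\rb$, and both have payoff $1$ against $\rc$. A \emph{selection rule of accuracy $\varepsilon$} is any map $S$ that assigns to each $t$ a distribution $S(t)$ on these three responses with gap at most $\varepsilon$ in $V_t$. Any bounded regularizer with a small enough coefficient gives such a rule. We say that a game with further, rare responses \emph{respects} $S$ if at every prompt its restriction to $\{\ra,\rb,\rc\}$ is some $V_t$, and $S(t)$ has gap at most $\varepsilon$ in the full game.

\begin{theorem}\label{thm:lower}
Let $C\ge12$, let $d,n\ge1$ be integers, and put $\xi=C\sqrt{d/n}$. In each case below there are $\rho$, $\piref$ and a class $\cG$ of $2^d$ preference functions on four responses with the stated property, such that every learner obeys the stated bound for some $G\in\cG$. This holds even if the learner knows $\rho$, $\piref$ and $\cG$.
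\begin{enumerate}[label=(\alph*)]
\item Every $G\in\cG$ has $C_\beta\le C$ for all $\beta>0$, and
\[
\EE\,\Gap(\pih)\gtrsim\min\{1,\sqrt\xi\}.
\]
\item Let $\beta\in(0,1]$ satisfy $\beta\log(C/\beta)\le1/64$. Every $G\in\cG$ has $C_\beta\le C$, and
\[
\EE\,\Gap_\beta(\pih)\gtrsim\min\Big\{1,\ \frac\xi\beta,\ \frac{\xi^2}{\beta^3\log(C/\beta)}\Big\}.
\]
\item Let $S$ be any selection rule of accuracy $\varepsilon\in(0,1/256]$. The responses $\ra,\rb,\rc$ each have reference probability at least $1/C$, every $G\in\cG$ respects $S$, and
\[
\EE\,\Gap(\pih)\gtrsim\varepsilon+\min\{1,\xi/\varepsilon\}\gtrsim\min\{1,\sqrt\xi\}.
\]
\end{enumerate}
\end{theorem}

For each $\beta$, the regularized equilibria of the members of $\cG$ form a realizable class of size at most $2^d$. Parts (a) and (b) therefore match Theorems~\ref{thm:main} and~\ref{thm:unknown} up to factors $\sqrt{\log C}$ and $\log(C/\beta)$. In particular, reaching gap $\varepsilon$ takes $\widetilde\Theta(C^2\log|\Pi|/\varepsilon^4)$ comparisons.

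Part (c) explains the exponent. A rule of accuracy $\varepsilon$ must move from $\rb$ to $\ra$ as $t$ crosses an interval of length $O(\varepsilon)$. Somewhere in this interval, an error of $\xi$ in $t$ displaces the selected policy by order $\xi/\varepsilon$. Against covered opponents the displacement is almost harmless, because $\ra$ and $\rb$ are nearly tied. A rare response that beats one of them and loses to the other can exploit it in full. When $\varepsilon\le\xi$ the resulting gap is a constant, in agreement with the impossibility theorem of \citet{huang2025correcting}.

\section{Conclusion}

Offline alignment under single-policy coverage requires neither a reward function nor a policy class closed under updates. It is enough that the KL-regularized equilibrium be covered and representable. Self-play on the logged data then converges geometrically to a policy with duality gap $\widetilde O((C^2\log|\Pi|/n)^{1/4})$, and this rate is optimal. The slower rate compared with reward-based alignment is the cost of resisting opponents that the data never show.

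Our results are theoretical, and we have not tested \alg{} on a language model. Its efficiency is measured in calls to a training oracle, as in earlier work. Two questions remain open: whether the number of rounds can be made independent of $C$, and whether the guarantee for an unknown data policy has an equally simple implementation.

\clearpage
\appendix

\begin{center}
{\LARGE Appendix}
\end{center}

\section{Additional Notation}

In Appendices~\ref{app:support} and~\ref{app:main}, $\EE$ denotes expectation over $x\sim\rho$ and independent $y,y'\sim\piref(\cdot|x)$, and $\EE_y$ denotes expectation over $y$ for fixed $x$. We identify a policy $\pi$ with its density $\pi/\piref$. We write $w^\star=\pis/\piref$ and $k(x)=\EE_y[w^\star\log w^\star]\ge0$.

A \emph{sub-density} is a function $v:\cX\times\cY\to[0,\infty)$ whose mass $m_v(x):=\EE_yv(x,y)$ is at most one at every $x$. Its completion is the policy $v^+:=v+1-m_v$. Each $w_\pi$ is a sub-density. Moreover, $\EE[1-m_{w_\pi}]=\tail_C(\pi)$, and $w_\pi^+$ is the policy $\pi^+$ of Section~\ref{sec:alg}.

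We extend $G$ bilinearly by $G(v,v')=\EE[v(x,y)v'(x,y')G(x,y,y')]$ and define
\begin{align*}
A(v,v')&:=G(v,v')-\EE\phi(v)+\EE\phi(v'), & \Psi(v)&:=A(w^\star,v),\\
h^2(v,v')&:=\EE(\sqrt v-\sqrt{v'})^2, & D(v)&:=\EE\,B(v,w^\star),
\end{align*}
where $B(a,b)=a\log(a/b)-a+b$. For policies, $A(\pi',\pi)$ is the expression maximized in \eqref{eq:gap}. For sub-densities, $h^2\le2$.

On $\RR^{2n}$ we use the inner product $\langle u,u'\rangle=\frac1{2n}\sum_i(u_i^\w u_i'^{\,\w}+u_i^\lo u_i'^{\,\lo})$ and its norm. Let $M$ be the map $(Mz)_i^\w=z_i^\lo$, $(Mz)_i^\lo=-z_i^\w$. It is a skew-symmetric isometry. For $\pi\in\Pi$, put
\[
u_\pi=(w_{\pi,i}^\w,w_{\pi,i}^\lo)_{i=1}^n,\qquad
\widehat R(\pi)=\frac1{2n}\sum_i\big[\phi(w_{\pi,i}^\w)+\phi(w_{\pi,i}^\lo)\big].
\]
Then $\mathcal L_\cD(\pi,z)=\widehat R(\pi)-\langle u_\pi,Mz\rangle$. The empirical payoff is
\[
\widehat A(\pi,\pi'):=\langle u_\pi,Mu_{\pi'}\rangle-\widehat R(\pi)+\widehat R(\pi').
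\]

We also represent a sample as $(x,y,y',o)$, where $y,y'$ are the responses in the order drawn. The label is $o=1$ if $y$ wins and $o=-1$ otherwise, so that $\EE[o\mid x,y,y']=G(x,y,y')$.

\section{Supporting Lemmas}\label{app:support}

We use the following form of Bernstein's inequality \citep[Chapter~2]{boucheron2013concentration}.

\begin{lemma}[Bernstein]\label{lem:bernstein}
Let $\bar X$ be the average of $n$ independent copies of $X$, where $|X|\le b$ and $\EE X^2\le V$. For $L>0$, with probability at least $1-2e^{-L}$,
\[
|\bar X-\EE X|\le\sqrt{2VL/n}+4bL/(3n).
\]
\end{lemma}

We also need two elementary facts. For $a\ge0$ and $b>0$,
\begin{equation}\label{eq:bregman}
(\sqrt a-\sqrt b)^2\le B(a,b)\le(a-b)^2/b .
\end{equation}
These follow from $\log s\le s-1$, applied to $s=\sqrt{b/a}$ and to $s=a/b$; the case $a=0$ is immediate. For sub-densities, Cauchy--Schwarz gives at every prompt
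\begin{equation}\label{eq:l1}
\EE_y|v-v'|\le2\big(\EE_y(\sqrt v-\sqrt{v'})^2\big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:equilibrium}
For all $x,y$, we have $\beta\log w^\star(x,y)=G(x,y,\pis)+\beta k(x)$ and $0\le\beta k(x)\le1$. Consequently $\beta\log w^\star\ge-1$ and $G(x,y,\pis)\le\beta\log C_\beta$.
\end{lemma}

\begin{proof}
By \eqref{eq:fixed-point}, $\beta\log w^\star(x,y)-G(x,y,\pis)$ depends only on $x$. Average it over $y\sim\pis(\cdot|x)$. The term in $G$ vanishes by skew-symmetry, so the value is $\beta k(x)$. Now average over $y\sim\piref(\cdot|x)$. Jensen's inequality gives $\EE_y\log w^\star\le0$, so $\beta k(x)\le1$. The last two claims follow from $k\ge0$ and $|G|\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bt}]
Let $Y_x$ be the set of maximizers of $r^\star(x,\cdot)$. The smallest density ratio of a reward-maximizing policy is $C^\star=\max_x1/\piref(Y_x|x)$. Under the BT model, $G(x,y,\pis)$ is an increasing function of $r^\star(x,y)$. Hence $w^\star(x,\cdot)$ equals its maximum on all of $Y_x$, which gives $C_\beta\le C^\star$.

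Now fix $y\in Y_x$. By Lemma~\ref{lem:equilibrium}, $G(x,y,\pis)\le\beta\log C^\star$. Also, $G(x,y,y')$ is zero for $y'\in Y_x$ and positive otherwise. So $\pis(Y_x|x)\to1$ as $\beta\to0$, and $C_\beta\to C^\star$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:agnostic}}\label{app:main}

The proofs use Lemmas~\ref{lem:opt}--\ref{lem:gap}, which are stated and proved in the subsections below.

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
Work on the event of Lemma~\ref{lem:conc}, and write $w_t=w_{\pi_t}$. Fix $\pi\in\Pi$ and a round $t$, and let $h=h(w_\pi,w_t)$. Since $8\eta C=\beta/8$ and $21h\xi\le\beta h^2/8+882\xi^2/\beta$, Lemma~\ref{lem:conc} gives
\[
A(w_\pi,w_t)\le\widehat A(\pi,\pi_t)-\eta\|u_{\pi_t}-u_\pi\|^2+\frac\beta4h^2+\frac{899\,\xi^2}{\beta}.
\]
Average with weights $p_t$, apply Lemma~\ref{lem:opt}, and use $\eta C^2/n\le\xi^2$. For every $\pi\in\Pi$ we obtain
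\begin{equation}\label{eq:master}
\sum_tp_t\,A(w_\pi,w_t)\le\frac\beta4\sum_tp_t\,h^2(w_\pi,w_t)+\frac{900\,\xi^2}{\beta}.
\end{equation}

(a) If $\|\pi/\piref\|_\infty\le C$, then $w_\pi$ is the density of $\pi$ and $\KL(\pi\|\piref)\le\log C$. By Lemma~\ref{lem:pop}(iv), \eqref{eq:master} and $h^2\le2$,
\[
G(\pi,\pih)=\sum_tp_t\,G(\pi,w_t^+)\le\beta\log C+\frac\beta2+\frac{900\,\xi^2}{\beta}.
\]

(b) Let $\pi$ attain the minimum in $\apx$. Put $h_0=h(w_\pi,w^\star)$ and $h_t=h(w_t,w^\star)$, so that $h^2(w_\pi,w_t)\le2h_0^2+2h_t^2$. By Lemma~\ref{lem:pop}(iii) and \eqref{eq:master},
\begin{align*}
\sum_tp_t\Psi(w_t)&\le\Psi(w_\pi)+\sum_tp_t\Big[4h_0h_t+\frac\beta2(h_0^2+h_t^2)\Big]+\frac{900\,\xi^2}\beta\\
&\le\Psi(w_\pi)+\frac{17h_0^2}{\beta}+\frac34\sum_tp_t\Psi(w_t)+\frac{900\,\xi^2}\beta .
\end{align*}
The second line uses $4h_0h_t\le\beta h_t^2/4+16h_0^2/\beta$, together with $\beta h_t^2\le\Psi(w_t)$ from Lemma~\ref{lem:pop}(i).

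By parts (i) and (v) of that lemma, $h_0^2\le D(w_\pi)\le8\apx$ and $\Psi(w_\pi)\le\beta D(w_\pi)+3\,\tail_C(\pi)\le11\apx$. Rearranging gives $\sum_tp_t\Psi(w_t)\lesssim(\xi^2+\apx)/\beta$. Lemma~\ref{lem:pop}(ii) and the convexity of the KL divergence finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two assumptions give $\apx=0$, so $\KL(\pih\|\pis)\lesssim\xi^2/\beta^2$ by Theorem~\ref{thm:agnostic}(b). Substitute this into Lemma~\ref{lem:gap}. The term $\beta K\lesssim\xi^2/\beta$ in that lemma is dominated by $\min\{\xi/\beta,\xi^2/\beta^3\}$, because $\xi,\beta\le1$.
\end{proof}

\subsection{Convergence of Self-Play}

\begin{lemma}\label{lem:opt}
Under \eqref{eq:params}, for every dataset and every $\pi\in\Pi$,
\[
\sum_{t=1}^Tp_t\Big(\widehat A(\pi,\pi_t)-\eta\|u_{\pi_t}-u_\pi\|^2\Big)\le\frac{\eta C^2}{n}.
\]
\end{lemma}

\begin{proof}
Let $z_t$ be the critic at the start of round $t$. Put $a_t=u_{\pi_t}-u_\pi$, $b_t=z_t-u_\pi$ and $\Delta_t=a_t-b_t=u_{\pi_t}-z_t$. The critic update reads
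\[
b_{t+1}=b_t+\eta M\Delta_t+2\eta^2\Delta_t .
\]
The inequality $\mathcal L_\cD(\pi_t,z_t)\le\mathcal L_\cD(\pi,z_t)$ says that $\widehat R(\pi_t)-\widehat R(\pi)\le\langle a_t,Mz_t\rangle$. Skew-symmetry gives $\langle u_\pi,Mu_{\pi_t}\rangle=\langle u_\pi,Ma_t\rangle=-\langle a_t,Mu_\pi\rangle$. Adding the two,
\begin{equation}\label{eq:direction}
\widehat A(\pi,\pi_t)\le\langle a_t,Mb_t\rangle=-\langle b_t,M\Delta_t\rangle .
\end{equation}

Next, $M\Delta_t$ is orthogonal to $\Delta_t$ and has the same norm. Also $2\langle b_t,\Delta_t\rangle=\|a_t\|^2-\|b_t\|^2-\|\Delta_t\|^2$. Therefore
\begin{align*}
\|b_{t+1}\|^2&=\|b_t\|^2+2\eta\langle b_t,M\Delta_t\rangle+4\eta^2\langle b_t,\Delta_t\rangle+(\eta^2+4\eta^4)\|\Delta_t\|^2\\
&=(1-2\eta^2)\|b_t\|^2+2\eta\langle b_t,M\Delta_t\rangle+2\eta^2\|a_t\|^2-\eta^2(1-4\eta^2)\|\Delta_t\|^2 .
\end{align*}
The last term is nonpositive because $\eta\le1/2$. With $\lambda=1-2\eta^2$, \eqref{eq:direction} now gives
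\[
\widehat A(\pi,\pi_t)-\eta\|a_t\|^2\le\frac{\lambda\|b_t\|^2-\|b_{t+1}\|^2}{2\eta}.
\]
Multiply by $p_t=2\eta^2\lambda^{T-t}/(1-\lambda^T)$ and sum over $t$. The right side telescopes to at most $\eta\lambda^T\|b_1\|^2/(1-\lambda^T)$. Finally, $\|b_1\|=\|u_\pi\|\le C$ and $\lambda^T\le e^{-2\eta^2T}\le1/(2n)$.
\end{proof}

If line~\ref{line:policy} is solved only to additive accuracy $\varepsilon_{\mathrm{opt}}$, this amount is added to \eqref{eq:direction}. Theorem~\ref{thm:agnostic} then holds with $\xi^2+\beta\varepsilon_{\mathrm{opt}}$ in place of $\xi^2$.

\subsection{Concentration}

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, for all $\pi,\pi'\in\Pi$ and $h=h(w_\pi,w_{\pi'})$,
\[
\|u_\pi-u_{\pi'}\|^2\le8Ch^2+2\xi^2,\qquad
|\widehat A(\pi,\pi')-A(w_\pi,w_{\pi'})|\le21h\xi+15\xi^2 .
\]
\end{lemma}

\begin{proof}
Let $L=\log(4|\Pi|^2/\delta)$, so that $\xi^2=C^2L/n$. We apply Lemma~\ref{lem:bernstein} to two variables for each pair of policies, so the total failure probability is at most $4|\Pi|^2e^{-L}=\delta$. Fix a pair. Write $w=w_\pi$, $w'=w_{\pi'}$ and $f=w'-w$, and suppress the argument $x$. Since $0\le w,w'\le C$, we have $\EE f^2\le4Ch^2$.

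The quantity $\|u_\pi-u_{\pi'}\|^2$ is the sample mean of $X=\frac12(f(y)^2+f(y')^2)$. This variable lies in $[0,C^2]$, so $\EE X^2\le C^2\EE X$. Lemma~\ref{lem:bernstein} gives $\bar X\le2\EE X+2\xi^2$, which is the first bound.

The quantity $\widehat A(\pi,\pi')$ is the sample mean of $X_1+X_2$, where
\begin{align*}
X_1&=\tfrac o2\big(w(y)w'(y')-w(y')w'(y)\big)=\tfrac o2\big(w(y)f(y')-w(y')f(y)\big),\\
X_2&=\tfrac12\big(\phi(w'(y))-\phi(w(y))\big)+\tfrac12\big(\phi(w'(y'))-\phi(w(y'))\big).
\end{align*}
By skew-symmetry, $\EE X_1=G(w,w')$, so $\EE[X_1+X_2]=A(w,w')$.

We have $|X_1|\le C^2$. The responses are independent given $x$, and $\EE_yw^2\le C$. Hence
\[
\EE X_1^2\le\EE[w(y)^2f(y')^2]\le C\,\EE f^2\le4C^2h^2.
\]
The map $s\mapsto\phi(s^2)$ has derivative $4\beta s\log s-(6-2\beta)s$, whose magnitude is at most $10C$ on $(0,\sqrt C]$. So $|\phi(w')-\phi(w)|\le10C|\sqrt{w'}-\sqrt w|$, which gives $|X_2|\le10C^2$ and $\EE X_2^2\le100C^2h^2$. The second bound follows from Lemma~\ref{lem:bernstein} with $b=11C^2$ and $V=208C^2h^2$.
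\end{proof}

\subsection{The Truncated Game}

\begin{lemma}\label{lem:pop}
Let $\beta\in(0,1]$, let $v,v'$ be sub-densities, and let $\pi$ be a policy.
\begin{enumerate}[label=(\roman*)]
\item $\Psi(v)=\beta D(v)+\EE[(3-\beta-\beta k)(1-m_v)]$, with $1\le3-\beta-\beta k\le3$ and $D(v)\ge h^2(v,w^\star)$. In particular, $\Psi(\pi)=\beta\KL(\pi\|\pis)$.
\item $\beta\KL(v^+\|\pis)\le\Psi(v)$.
\item $|A(v,v')-\Psi(v')+\Psi(v)|\le4\,h(v,w^\star)\,h(v',w^\star)$.
\item $G(\pi,v^+)\le A(\pi,v)+\beta\KL(\pi\|\piref)$.
\item $D(w_\pi)\le8\KL(\pi\|\pis)+8\,\tail_C(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:equilibrium},
\[
G(w^\star,v)=-\EE[v(x,y)G(x,y,\pis)]=-\beta\EE[v\log w^\star]+\beta\EE[k\,m_v].
\]
Also $\EE\phi(v)=\beta\EE[v\log v]-3\EE m_v$ and $\EE\phi(w^\star)=\beta\EE k-3$. Therefore
\[
\Psi(v)=\beta\EE[v\log(v/w^\star)]+\EE[(3-\beta k)(1-m_v)].
\]
Substituting $\EE[v\log(v/w^\star)]=D(v)-\EE[1-m_v]$ gives the identity. The inequalities follow from Lemma~\ref{lem:equilibrium} and \eqref{eq:bregman}.

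(ii) Fix $x$ and let $m=m_v(x)$. The density $v^+$ is a mixture of $v/m$ and the constant $1$, with weights $m$ and $1-m$; the first component is absent if $m=0$. By convexity and $\log w^\star\ge-1/\beta$,
\[
\EE_y\Big[v^+\log\frac{v^+}{w^\star}\Big]\le\EE_y\Big[v\log\frac v{w^\star}\Big]-m\log m+\frac{1-m}\beta\le\EE_yB(v,w^\star)+\frac{1-m}\beta,
\]
where we used $-m\log m\le1-m$. Average over $x$ and compare with (i).

(iii) Bilinearity and skew-symmetry give
\[
A(v,v')=\Psi(v')-\Psi(v)+G(v-w^\star,v'-w^\star).
\]
The last term is at most $\EE_x\big[\EE_y|v-w^\star|\cdot\EE_y|v'-w^\star|\big]$ in magnitude. Apply \eqref{eq:l1} and then Cauchy--Schwarz over $x$.

(iv) Since $v\log v\ge v-1$, we have $\EE\phi(v)\ge-3+(3-\beta)\EE[1-m_v]$. Also $\EE\phi(\pi)=\beta\KL(\pi\|\piref)-3$. Hence
\[
A(\pi,v)+\beta\KL(\pi\|\piref)\ge G(\pi,v)+\EE[1-m_v]\ge G(\pi,v^+).
\]

(v) Let $w=\pi/\piref$ and $v=\min\{w,C\}$. Where $v\ge w^\star$, monotonicity gives $B(v,w^\star)\le B(w,w^\star)$. Where $v<w^\star$, \eqref{eq:bregman} gives
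\[
B(v,w^\star)\le4(\sqrt{w^\star}-\sqrt v)^2\le8(\sqrt{w^\star}-\sqrt w)^2+8(\sqrt w-\sqrt v)^2\le8B(w,w^\star)+8(w-v).
\]
Take expectations.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $\beta\in(0,1]$, let $\pi$ be a policy, and put $K=\KL(\pi\|\pis)$. Then
\[
\Gap(\pi)\le\beta\log C_\beta+2\sqrt K,\qquad\Gap_\beta(\pi)\le\beta K+\min\{4K/\beta,\ 6\sqrt K\}.
\]
\end{lemma}

\begin{proof}
Let $\pi'$ be any policy. By \eqref{eq:bregman}, $h(\pi,w^\star)\le\sqrt K$. Lemma~\ref{lem:equilibrium} and \eqref{eq:l1} give
\[
G(\pi',\pi)=G(\pi',w^\star)+G(\pi',\pi-w^\star)\le\beta\log C_\beta+2\sqrt K .
\]
For the second claim, let $s=h(\pi',w^\star)\in[0,\sqrt2]$. Parts (i) and (iii) of Lemma~\ref{lem:pop} give $A(\pi',\pi)\le\beta K-\beta s^2+4s\sqrt K$. The last two terms sum to at most $4K/\beta$, and also to at most $4\sqrt{2K}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unknown}}

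\begin{proof}
\emph{Concentration.} Suppose $|X|\le4$ and $\EE X^2\le16\,\EE X$. By Lemma~\ref{lem:bernstein}, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:multiplicative}
|\bar X-\EE X|\le\tfrac12\EE X+22L/n .
\end{equation}
We apply this to two families of variables. The first is $(o-g)^2-(o-G)^2$, evaluated at $(x,y,y')$, for $g\in\cG$. Its mean is $\|g-G\|^2_{\mu\times\mu}$, and by skew-symmetry its sample mean is the loss of $g$ minus the loss of $G$. The second is the per-sample term of $\widehat Q(g,g')$, for $g,g'\in\cG$. It lies in $[0,4]$ and has mean $\|g-g'\|^2_{\pi_g\times\mu}$. Both families meet the conditions on $X$. There are at most $2|\cG|^2$ variables, so \eqref{eq:multiplicative} holds for all of them with probability at least $1-\delta$.

On this event, $G\in\cV$, and every $g\in\cV$ has $\|g-G\|^2_{\mu\times\mu}\le88L/n$.

\emph{Changing measure in one argument at a time.} The function $(g-G)^2$ is symmetric in the two responses. So \eqref{eq:class-coverage} with $\nu=\mu$ gives
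\begin{equation}\label{eq:one-slot}
\|g-G\|^2_{\pis\times\mu}=\|g-G\|^2_{\mu\times\pis}\le88\,\Cfrak L/n\qquad\text{for all }g\in\cV.
\end{equation}
Since $\pi_G=\pis$, \eqref{eq:multiplicative} then gives $\max_{g'\in\cV}\widehat Q(G,g')\lesssim\Cfrak L/n$. The choice of $\widehat g$ in \eqref{eq:minimax}, together with $G\in\cV$, implies $\widehat Q(\widehat g,G)\lesssim\Cfrak L/n$.

Put $f=\widehat g-G$. A further use of \eqref{eq:multiplicative} gives $\|f\|^2_{\pih\times\mu}\lesssim\Cfrak L/n$. Now apply \eqref{eq:class-coverage} with $\nu=\pih$ and with $\nu=\pis$, using \eqref{eq:one-slot} for the latter:
\[
\|f\|^2_{\pih\times\pis}+\|f\|^2_{\pis\times\pis}\lesssim\Cfrak^2L/n=\bar\xi^2 .
\]

\emph{Stability.} Lemma~\ref{lem:pop}(i), applied to the games $G$ and $\widehat g$, gives
\begin{align*}
G(\pis,\pih)-\beta\KL(\pis\|\piref)+\beta\KL(\pih\|\piref)&=\beta\KL(\pih\|\pis),\\
\widehat g(\pih,\pis)-\beta\KL(\pih\|\piref)+\beta\KL(\pis\|\piref)&=\beta\KL(\pis\|\pih)\ge0 .
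\end{align*}
Let $K=\KL(\pih\|\pis)$. Adding the two lines and using $f(\pis,\pis)=0$,
\[
\beta K\le f(\pih,\pis)=\EE_{x\sim\rho}\sum_y\big(\pih(y|x)-\pis(y|x)\big)f(x,y,\pis).
\]
Factor $\pih-\pis=(\sqrt{\pih}-\sqrt{\pis})(\sqrt{\pih}+\sqrt{\pis})$. By Cauchy--Schwarz and Jensen's inequality, the right side is at most
\[
h(\pih,w^\star)\sqrt{2\|f\|^2_{\pih\times\pis}+2\|f\|^2_{\pis\times\pis}}\lesssim\sqrt K\,\bar\xi .
\]
Thus $K\lesssim\bar\xi^2/\beta^2$. The bounds on the gaps follow from Lemma~\ref{lem:gap}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

All three parts use the responses $\{\ra,\rb,\rc,\rr\}$ and parameters $\kappa\in(0,1/2]$ and $q\in(0,1]$. At every prompt the reference policy is
\[
\piref(\ra)=\piref(\rb)=m:=3/C,\qquad\piref(\rr)=m^2\kappa^2,\qquad\piref(\rc)=1-2m-m^2\kappa^2\ge1/4 .
\]
Thus every policy has density ratio at most $C/3$ on $\ra,\rb,\rc$, and only the rare response $\rr$ can violate coverage.

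The prompts $1,\dots,d$ have probability $q/d$ each. If $q<1$, one more prompt carries the remaining probability and has $G=0$. Each part specifies two single-prompt games $G_+$ and $G_-$. The class $\cG$ is indexed by $\theta\in\{\pm1\}^d$ and uses the game $G_{\theta_x}$ at prompt $x$. For a distribution $\pi$ on responses, let $\ell_\pm(\pi)\ge0$ be its gap in $G_\pm$. This is the regularized gap in part (b) and the unregularized gap otherwise.

\subsection{Reduction to Two Games}

The next lemma is an instance of Assouad's method \citep[Chapter~2]{tsybakov2009introduction}.

\begin{lemma}\label{lem:assouad}
Suppose that the following conditions hold.
\begin{enumerate}[label=(\roman*)]
\item $G_+$ and $G_-$ differ only on the pair $\{\ra,\rb\}$ and on pairs containing $\rr$, and all entries that differ lie in $[-3/4,3/4]$.
\item $|G_+(\ra,\rb)-G_-(\ra,\rb)|=2\kappa$ and $\sqrt q\,\kappa\le\xi/24$.
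\item $\ell_+(\pi)+\ell_-(\pi)\ge\Gamma$ for every $\pi$.
\end{enumerate}
Then every learner has expected gap at least $q\Gamma/4$ for some $\theta$.
\end{lemma}

\begin{proof}
Take two $\pm1$-valued labels with means $\alpha,\alpha'\in[-3/4,3/4]$. Their KL divergence is at most their $\chi^2$-divergence, which is $(\alpha-\alpha')^2/(1-\alpha'^2)\le\frac{16}7(\alpha-\alpha')^2$. Given the prompt, the pair $\{\ra,\rb\}$ has probability $2m^2$. Pairs containing $\rr$ have total probability at most $2m^2\kappa^2$. So flipping one coordinate of $\theta$ changes the law of $\cD$ by a KL divergence of at most
\[
\frac{nq}{d}\cdot\frac{16}7\Big(2m^2\cdot4\kappa^2+2m^2\kappa^2\cdot\frac94\Big)\le\frac{30\,nq\,m^2\kappa^2}{d}=\frac{270\,q\kappa^2}{\xi^2}\le\frac12 .
\]
By Pinsker's inequality the total variation distance is at most $1/2$.

Fix a prompt $x$ and all coordinates of $\theta$ other than $\theta_x$. The two laws of $\pih(\cdot|x)$ share mass at least $1/2$. Since $\ell_\pm\ge0$, condition (iii) shows that the two expected gaps at $x$ sum to at least $\Gamma/2$. The total gap is the $\rho$-average of the gaps at individual prompts. Averaging over uniform $\theta$ gives the claim.
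\end{proof}

\subsection{Proofs of Parts (a) and (b)}

For $s\in(0,1/4]$ and $\theta\in\{\pm1\}$, define
\[
G_\theta(\ra,\rb)=\theta\kappa,\qquad G_\theta(\rr,\ra)=s-\frac\theta2,\qquad G_\theta(\rr,\rb)=s+\frac\theta2,\qquad G_\theta(y,\rc)=1\quad(y\ne\rc).
\]
These games satisfy condition (i) of Lemma~\ref{lem:assouad}.

\paragraph{No policy is good in both games.}
Let $\pi$ have masses $\pi_\ra,\pi_\rb,\pi_\rc,\pi_\rr$. Against $\pi$, the response $\rr$ earns at least $s(1-\pi_\rr)-\theta(\pi_\ra-\pi_\rb)/2$. Call $\ra$ the favored response if $\theta=1$, and $\rb$ otherwise. The favored response earns at least $(\frac12-s)\pi_\rr\ge s\pi_\rr$. An opponent that mixes these two responses equally therefore earns at least $s/2-\theta(\pi_\ra-\pi_\rb)/4$. Its KL divergence from $\piref$ is at most $2\log(1/(m\kappa))$. Summing over $\theta$, the gaps at any temperature $\beta\ge0$ satisfy
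\begin{equation}\label{eq:separation}
\ell_+(\pi)+\ell_-(\pi)\ge s-4\beta\log\frac1{m\kappa}.
\end{equation}

\paragraph{The density of the equilibrium at the rare response.}
By symmetry, take $\theta=1$. Let $\pi$ now be the regularized equilibrium at a temperature $\beta>0$, with density $w^\star$. Put $P=\pi_\ra+\pi_\rb$ and $g_y=G_+(y,\pi)$. Direct calculation gives
\[
g_\ra\ge\pi_\rc,\qquad g_\ra-g_\rb=\kappa P+\pi_\rr,\qquad g_\rc=\pi_\rc-1,\qquad g_\rr=sP-\frac{\pi_\ra-\pi_\rb}2+\pi_\rc .
\]
By \eqref{eq:fixed-point}, $\pi_\ra-\pi_\rb=P\tanh u$, where $u=(\kappa P+\pi_\rr)/(2\beta)$. Using $\tanh u\ge\frac12\min\{u,1\}$,
\begin{equation}\label{eq:rare}
\log\frac{w^\star(\rr)}{w^\star(\ra)}=\frac{g_\rr-g_\ra}\beta\le\frac P\beta\Big(s-\frac{\min\{u,1\}}4\Big).
\end{equation}
Since $w^\star(\ra)\le C/3$, we have $C_\beta\le C$ whenever the right side of \eqref{eq:rare} is at most $1$.

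\begin{proof}[Proof of (a)]
Take $q=1$, $\kappa=\min\{\xi/24,1/8\}$ and $s=\sqrt{\kappa/2}\le1/4$. Fix any $\beta>0$. If $u\ge4s$, the right side of \eqref{eq:rare} is nonpositive. Otherwise $u<4s\le1$, and $P/\beta\le2u/\kappa$ bounds it by
\[
\frac{2u}\kappa\Big(s-\frac u4\Big)\le\frac{2s^2}\kappa=1 .
\]
So $C_\beta\le C$ at every temperature. By \eqref{eq:separation} at temperature zero, Lemma~\ref{lem:assouad} applies with $\Gamma=s$. The expected gap is at least $s/4\gtrsim\min\{1,\sqrt\xi\}$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\Lambda=\log(C/\beta)\ge1$, so that $\beta\le1/64$ and $16\beta\Lambda\le1/4$. Take
\[
s=\min\Big\{\frac14,\ \max\Big\{16\beta\Lambda,\ \frac{\xi}{384\beta}\Big\}\Big\},\qquad\kappa=16\beta s,\qquad q=\min\Big\{1,\Big(\frac{\xi}{24\kappa}\Big)^2\Big\}.
\]
Then $\beta^2\le\kappa\le1/16$ and $\sqrt q\,\kappa\le\xi/24$.

We first check coverage. Since $g_\ra-g_\rc\ge1$, we have $\pi_\rc\le w^\star(\rc)\le e^{-1/\beta}C/3\le1/4$. Hence $P\ge1/2$ or $\pi_\rr\ge1/4$. In either case $u\ge\min\{4s,1/(8\beta)\}=4s$. The right side of \eqref{eq:rare} is then nonpositive, so $C_\beta\le C$.

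Next, $\log(1/(m\kappa))\le\log(C/\beta^2)\le2\Lambda$ and $s\ge16\beta\Lambda$. So \eqref{eq:separation} allows $\Gamma=s/2$, and Lemma~\ref{lem:assouad} gives an expected gap of at least $qs/8$.

If $\xi/(384\beta)\ge16\beta\Lambda$, then $q=1$ and $s\gtrsim\min\{1,\xi/\beta\}$. Otherwise $s=16\beta\Lambda$ and $qs=\xi^2/(384^2\beta^2s)\gtrsim\xi^2/(\beta^3\Lambda)$.
\end{proof}

\subsection{Proof of Part (c)}

\begin{proof}
Let $\chi(\ra)=1$, $\chi(\rb)=-1$ and $\chi(\rc)=0$. Let $\bar\chi(t)$ be the mean of $\chi$ under $S(t)$, and let $\gamma(t)$ be $\bar\chi(t)$ clipped to $[-\frac12,\frac12]$.

In $V_{8\varepsilon}$, the response $\ra$ earns at least $8\varepsilon(1-\pi_\ra)$ against any $\pi$. So $S(8\varepsilon)$ gives $\ra$ mass at least $7/8$, and $\gamma(8\varepsilon)=\frac12$. In the same way, $\gamma(-8\varepsilon)=-\frac12$. Divide $[-8\varepsilon,8\varepsilon]$ into $N=\max\{4,\lceil192\varepsilon/\xi\rceil\}$ equal intervals. One of them, $[t_-,t_+]$, satisfies $\gamma_+-\gamma_-\ge1/N$, where $\gamma_\pm=\gamma(t_\pm)$.

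Take $q=1$ and $\kappa=8\varepsilon/N\le\xi/24$. Let $G_\pm$ agree with $V_{t_\pm}$ on $\{\ra,\rb,\rc\}$, and set
\[
G_+(\rr,y)=\varepsilon+\frac{\gamma_+-\chi(y)}4,\qquad G_-(\rr,y)=\varepsilon+\frac{\chi(y)-\gamma_-}4\qquad(y\ne\rr).
\]
These entries lie in $[-\frac12,\frac12]$, so conditions (i) and (ii) of Lemma~\ref{lem:assouad} hold.

Since $\gamma_+>-\frac12$, we have $\gamma_+\le\bar\chi(t_+)$. Since $\gamma_-<\frac12$, we have $\gamma_-\ge\bar\chi(t_-)$. Thus $\rr$ earns at most $\varepsilon$ against $S(t_\pm)$ in $G_\pm$, and both games respect $S$.

Now let $\pi$ be any distribution on the four responses. If $\pi_\rr\le\frac12$, then
\[
\ell_+(\pi)+\ell_-(\pi)\ge G_+(\rr,\pi)+G_-(\rr,\pi)=(1-\pi_\rr)\Big(2\varepsilon+\frac{\gamma_+-\gamma_-}4\Big)\ge\varepsilon+\frac1{8N}.
\]
Suppose instead that $\pi_\rr>\frac12$. Both $G_+(\ra,\rr)$ and $G_-(\rb,\rr)$ are at least $\frac18-\varepsilon$, and $|t_\pm|\le8\varepsilon$. So each of $G_+(\ra,\pi)$ and $G_-(\rb,\pi)$ is at least $\frac12(\frac18-\varepsilon)-4\varepsilon$. Their sum is at least $\frac18-9\varepsilon\ge\varepsilon+\frac1{8N}$, because $\varepsilon\le1/256$ and $N\ge4$.

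Lemma~\ref{lem:assouad} therefore applies with $\Gamma=\varepsilon+\frac1{8N}\gtrsim\varepsilon+\min\{1,\xi/\varepsilon\}$. The last inequality in the statement follows from $\varepsilon+\xi/\varepsilon\ge2\sqrt\xi$.
\end{proof}

\end{document}
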